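# On the Inevitability of the Optimization Peak in Double Descent: A Distribution-Free Study

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear models and neural networks alike, the smallest non-zero eigenvalue of the feature covariance matrix has been seen to collapse when the number of features $d$ reaches the sample size $n$. Optimization slows down at the same point. Precise accounts of this effect assume Gaussian-like features, so one may hope that other features avoid it. We show that isotropic Gaussian features are in fact the best case.

For i.i.d. feature vectors with a completely arbitrary distribution, the smallest eigenvalue is at most of order $((|n-d|+1)/(n\vee d))^2$ times the median one. When the one-dimensional marginals are uniformly square integrable and $d/n\to\gamma$, we obtain sharp constants. The condition number is at least the Bai–Yin value, and after $T$ steps every method that moves in the span of its gradients has training loss at least $1/(1+\gamma+\dots+\gamma^T)$ times the noise level. Finally, for networks with bounded last-layer neurons, we show that the collapse survives feature learning: at Langevin equilibrium for every depth, and during mean-field noisy gradient descent for one hidden layer.

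## 1 Introduction

Double descent (Belkin et al., 2019) is usually described as a statistical effect: the test error peaks when the model is just large enough to interpolate. Kuzborskij et al. (2021) argued that it is also an effect of optimization. They bounded the excess risk of gradient descent (GD) in terms of $(1-\alpha\hat\lambda^+_{\min})^{2T}$, where $\hat\lambda^+_{\min}$ is the smallest positive eigenvalue of the sample covariance matrix. For sub-Gaussian inputs they gave a lower bound on this eigenvalue that degenerates near $d=n$.

In their experiments with neural networks, the eigenvalue dipped when the width of the last hidden layer reached $n$, and the dip persisted through training. Its size depended on depth, bottlenecks and skip connections, and they asked what role such design choices play.

Their bounds allow a peak but do not force one. This leaves a basic question: *how much of the dip, and of the slowdown it causes, can be removed by choosing better features or a better optimizer?* Linear algebra offers no obstruction, since a square matrix can be orthogonal. The Marchenko–Pastur law offers none either, since it fails for general features.

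We show that independent sampling is itself the obstruction. For $n$ i.i.d. vectors from **any** distribution on $\mathbb R^n$, with probability at least $1-e^{-x}$,

$$
\frac{\text{smallest eigenvalue}}{\text{median eigenvalue}}\;\le\; C\,\frac{(1+x)^2}{n^2},
$$

where $C$ is an absolute constant. Under a weak condition on the marginals, the Gaussian values of the condition number and of the optimal convergence rate are extremal, constants included.

**Our contributions:** Section 3 contains the two main results. Theorem 1 is a non-asymptotic bound on all eigenvalue ratios, with no assumption on the distribution. Theorem 2 determines the best-case complexity of first-order methods for least squares. Sections 3.1 and 3.2 apply these to regression without and with label noise, and Section 3.3 gives a converse to the Bai–Yin law. Section 4 discusses the dependence on model size, and Section 5 treats trained networks.

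**Notation:** The inputs $X_1,\dots,X_n\in\mathbb R^d$, with $n,d\ge2$, are the columns of $\mathbf X$. We write $\hat\Sigma=\mathbf X\mathbf X^\top/n$ and, when it exists, $\Sigma=\mathbb E X_1X_1^\top$. The empirical loss is $\hat L(w)=\frac1{2n}\sum_i(w^\top X_i-Y_i)^2$.

Let $r=n\wedge d$ and $\Delta=|n-d|$. The $r$ largest eigenvalues of $\hat\Sigma$, in *increasing* order, are $\hat\lambda_{(1)}\le\dots\le\hat\lambda_{(r)}$. The design has *full rank* if $\hat\lambda_{(1)}>0$ almost surely, and then $\hat\lambda_{(1)}=\hat\lambda^+_{\min}$. The set of real polynomials of degree at most $T$ with $p(0)=1$ is $\mathcal P_T$. Finally,

$$R_T(\gamma)=1+\gamma+\dots+\gamma^T,\qquad \Gamma=\gamma\vee\gamma^{-1}.$$

## 2 Related Work

The statistical peak is known to be unavoidable. Holzmüller (2021) and Mourtada (2022) proved distribution-free lower bounds on the expected risk of unregularized least squares. Ghosh and Belkin (2022) proved a distribution-free trade-off between training and test loss. These works are the closest in spirit to ours. They concern expected risks, expressed through whitened features, and do not give high-probability bounds on conditioning or lower bounds on training time.

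Upper bounds of the correct order on small singular values are due to Szarek (1991) for Gaussian matrices, Rudelson and Vershynin (2008) and Wei (2017) for sub-Gaussian entries, and Tatarko (2018) for heavy tails. Fernandez and Polavarapu (2026) obtain exponential tails assuming only centered, unit-variance, anti-concentrated entries. All of these require independent entries. Theorem 1 requires identically distributed vectors, but no independence within a vector, no moments and no anti-concentration. For general i.i.d. rows, Gregoratti and Maran (2020) bounded from below the small probability of near-singularity in a fixed dimension. Chafaï and Tikhomirov (2018) extended the law of Bai and Yin (1993) to isotropic vectors whose projections have concentrated norms. Our converse needs neither isotropy nor concentration.

Lower bounds in optimization normally exhibit one hard instance or distribution (Nemirovski and Yudin, 1983; Braverman et al., 2020). Average-case analyses start from a given spectral law and compute rates for it, notably for Marchenko–Pastur (Pedregosa and Scieur, 2020; Paquette et al., 2020). The Gaussian rates below are therefore known. To our knowledge, it is new that no other regular distribution does better.

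Two of our steps adapt existing ideas. Lemma 3 uses the usual leave-one-out derivation of a self-consistent equation, followed by a positivity argument of the kind used for matrix Dyson equations (Ajanki et al., 2019). Theorem 4 uses the relative entropy method for propagation of chaos (Jabin and Wang, 2016).

## 3 Optimization Error of First-Order Methods

A *first-order method* is any rule satisfying

$$w_t\in w_0+\operatorname{span}\{\nabla\hat L(w_0),\dots,\nabla\hat L(w_{t-1})\}.$$

The coefficients may depend arbitrarily on the data, so this covers step-size schedules, line search, momentum and conjugate gradients. Let $\hat w$ be the minimizer of $\hat L$ nearest to $w_0$. Since $\nabla\hat L(w)=\hat\Sigma(w-\hat w)$, induction gives

$$w_T-\hat w=p(\hat\Sigma)(w_0-\hat w)\quad\text{for some }p\in\mathcal P_T. \tag{1}$$

The question is therefore which spectra $\hat\Sigma$ can have. To cover trained networks later, we allow some dependence between the vectors.

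**Definition 1.** Exchangeable vectors $X_1,\dots,X_n$ are *$\epsilon$-coupled* if there are a $\sigma$-field $\mathcal G\supset\sigma(X_3,\dots,X_n)$ and a $\mathcal G$-measurable probability measure $\pi$ such that

$$e^{-\epsilon}\,\pi\otimes\pi\;\le\;\operatorname{Law}(X_1,X_2\mid\mathcal G)\;\le\; e^{\epsilon}\,\pi\otimes\pi .$$

Every i.i.d. sample is $0$-coupled.

**Theorem 1 (The dip is unavoidable).** *Let $X_1,\dots,X_n$ be $\epsilon$-coupled and put $\rho=1+e^{-3\epsilon/2}$. For every $x>0$, with probability at least $1-e^{-x}$,*

$$
\hat\lambda_{(i)}\le C\left(\frac{\Delta+i+x}{\Delta+j}\right)^{\rho}\hat\lambda_{(j)}\qquad\text{for all }1\le i\le j\le r. \tag{2}
$$

*Here $C\ge1$ is a non-decreasing function of $\epsilon$ alone. In particular, for i.i.d. vectors from any distribution, (2) holds with $\rho=2$ and an absolute constant.*

The proof is in Appendix A. For square Gaussian matrices $\hat\lambda_{(i)}\asymp i^2/n^2$ (Szarek, 1991), so the order is optimal.

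The proof follows a smoothed count of the eigenvalues below a level $u$. Deleting two inputs and applying Cauchy–Schwarz shows that this count grows no faster than $u^{1/\rho}$. The step is scale-free, which is why no moments are needed. An expansion argument then makes the estimate hold at all scales at once.

For sharp constants we use one mild condition.

**Definition 2.** A sequence of problems indexed by $n$ is *regular* if the inputs are i.i.d. with finite second moments, $d/n\to\gamma\in(0,\infty)$, and

$$\lim_{a\to\infty}\ \sup_n\ \sup_{v:\ v^\top\Sigma v\le1}\mathbb E\left[(v^\top X_1)^2\,\mathbf 1\{|v^\top X_1|>a\}\right]=0 .$$

A bounded moment of any order above two for the standardized marginals suffices. The covariance is unrestricted, $\|X_1\|$ need not concentrate, and the spectrum need not converge. Regularity is preserved by deterministic linear maps of $\mathbb R^d$.

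**Theorem 2 (Gaussian features are the best case).** *Consider a regular sequence, and let $\xi_1,\dots,\xi_r\ge0$ be i.i.d. with a fixed law of mean one. For every fixed $T$,*

$$\inf_{p\in\mathcal P_T}\frac1r\sum_{i=1}^r\xi_i\,p(\hat\lambda_{(i)})^2\;\ge\;\frac1{R_T(\Gamma)}-o_{\mathbb P}(1).$$

*For standard Gaussian inputs, the left side converges in probability to $1/R_T(\Gamma)$.*

The proof is in Appendix B. We first show that every limiting spectral law $\mu$ satisfies

$$\left|\int\frac{\lambda}{\lambda+u}\,\mu(d\lambda)\right|\le\sqrt\Gamma\qquad\text{for all }u\in\mathbb C\setminus(-\infty,0]. \tag{3}$$

We then turn (3) into an inequality that lowers the degree of a polynomial by one. It implies that the optimal errors $e_T$ satisfy $1/e_T\le1+\Gamma/e_{T-1}$.

The next three corollaries are proved in Appendix C. They assume i.i.d. inputs and a full-rank design.

### 3.1 Least Squares without Label Noise

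Random initialization alone produces the peak. The labels here are arbitrary, and in particular may be noise-free.

**Corollary 1.** *Let $w_0\sim\mathcal N(0,\nu^2I)$ be independent of the sample.*

*(a) There is an absolute $c>0$ such that, for any input distribution, with probability at least $1-e^{-x}$, GD with step size $\alpha\le1/\hat\lambda_{(r)}$ satisfies*

$$\mathbb E_{w_0}\|w_T-\hat w\|^2\ge\frac{\nu^2}4\left(\frac{c\,(n\vee d)}{\sqrt T}-\Delta-x-1\right)\qquad\text{for all }T\ge1.$$

*The same holds with $T$ in place of $\sqrt T$ whenever the polynomial in (1) does not depend on $w_0$ and satisfies $|p|\le1$ on $[0,\hat\lambda_{(r)}]$.*

*(b) For a regular sequence and fixed $T$, every first-order method satisfies*

$$\|w_T-\hat w\|^2\ge\nu^2r\left(\frac1{R_T(\Gamma)}-o_{\mathbb P}(1)\right).$$

### 3.2 Least Squares with Label Noise

Now let $Y_i=f(X_i)+\varepsilon_i$, where $f$ is arbitrary and the $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are i.i.d. and independent of $(\mathbf X,w_0)$.

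**Corollary 2.** *For a regular sequence and fixed $T$, every first-order method satisfies*

$$\hat L(w_T)-\min\hat L\ge\frac{\sigma^2}2\left(\frac{1\wedge\gamma}{R_T(\Gamma)}-o_{\mathbb P}(1)\right),\qquad \hat L(w_T)\ge\frac{\sigma^2}2\left(\frac1{R_T(\gamma)}-o_{\mathbb P}(1)\right).$$

*This remains true if all gradients are multiplied by a deterministic positive definite preconditioner.*

By Theorem 2, standard Gaussian inputs attain Corollary 1(b) when the labels are zero, and Corollary 2 when $f=0$ and $w_0=0$.

### 3.3 A Converse to the Bai–Yin Law

**Corollary 3.** *For every regular sequence,*

$$\hat\lambda^+_{\min}\le\left((1-\sqrt\gamma)^2+o_{\mathbb P}(1)\right)\frac{\operatorname{tr}\Sigma}d,\qquad \frac{\hat\lambda^+_{\min}}{\lambda_{\max}(\hat\Sigma)}\le\left(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\right)^2+o_{\mathbb P}(1).$$

Both are equalities for standard Gaussian inputs (Bai and Yin, 1993). The familiar U-shaped curve is thus a ceiling for all regular features, much as the Alon–Boppana bound limits the spectral gap of all large regular graphs.

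## 4 Optimization error as a function of over-parameterization

The smallest achievable relative optimization error, $1/R_T(\Gamma)$, is symmetric in $\log\gamma$. It is exponentially small in $T$ away from the threshold and equals $1/(T+1)$ at $\gamma=1$. The peak has width of order $1/T$. Particular features may be slow at other sizes too, but none are fast at the threshold.

Corollary 2 also limits how much over-parameterization can accelerate training. Reducing the training loss to a fraction $\delta$ of the noise level asymptotically requires

$$T+1\ge\frac1\delta\quad(\gamma=1),\qquad T+1\ge\frac{\log(1+(\gamma-1)/\delta)}{\log\gamma}\quad(\gamma>1).$$

Population whitening, or pretraining on independent data, can at best bring a regular problem up to these rates.

These are statements about optimization, and they do not force a peak in the noiseless risk. For standard Gaussian inputs, zero labels and $\nu^2=1/d$, the best method has total squared parameter error tending to $1/R_T(1/\gamma)$, which is monotone in $\gamma$.

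## 5 The dip in trained neural networks

Fix any training set $(x_i,y_i)_{i\le n}$ and consider, with the square loss, the network

$$f(x)=\kappa\sum_{j=1}^d a(\theta_j)\,\varphi(\theta_j,h_\psi(x)).$$

The map $h_\psi$ represents all lower layers, with any depth, bottlenecks or skip connections. The vector $\theta_j$ holds the parameters of neuron $j$ in the last hidden layer. The standard scaling is $\kappa=d^{-1/2}$ and the mean-field scaling is $\kappa=1/d$.

The features are $X_i=(\varphi(\theta_j,h_\psi(x_i)))_{j\le d}$, and we write $\phi_i(\theta)=a(\theta)\varphi(\theta,h_\psi(x_i))$. Since (2) is symmetric in $n$ and $d$, Theorem 1 may be applied to the $d$ neurons in place of the $n$ examples. If the $\theta_j$ are initialized i.i.d. and independently of $\psi$, it gives (2) with $\rho=2$ for every architecture. Training couples the neurons, but only weakly.

**Theorem 3 (All layers trained to equilibrium).** *Suppose $|\phi_i|\le K$ for all parameter values. Let $\Pi$ and $\pi_0$ be any priors, and draw the weights from the law proportional to*

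$$e^{-\beta n\hat L}\;\Pi(d\psi)\prod_{j\le d}\pi_0(d\theta_j).$$

*Then the conclusion of Theorem 1 holds with $\epsilon=2\beta n\kappa^2K^2$.*

This law is the Bayesian posterior with noise variance $1/\beta$. For smooth priors it is also the equilibrium of Langevin training of all layers.

At $d=n$, with $\beta$ and $K$ fixed, the ratio of the smallest to the median eigenvalue is therefore $O_{\mathbb P}(n^{-2})$ in the mean-field scaling. In the standard scaling it is $O_{\mathbb P}(n^{-\rho})$ with $\rho=1+e^{-3\beta K^2}>1$. Neither bound depends on the data or the lower layers.

**Theorem 4 (During training).** *Fix $\psi$, let $\kappa=1/d$, and suppose $|\phi_i|\le K$ and $\|\nabla\phi_i\|\le K'$. Starting from i.i.d. neurons, run*

$$\theta_j^{t+1}=\theta_j^t-\alpha d\,\nabla_{\theta_j}\hat L+\sqrt{2\alpha\tau}\,g_j^t,$$

*where $\tau>0$ and the $g_j^t$ are independent standard Gaussian vectors. At step $T$, (2) holds with $\rho=2$ and an absolute constant, with probability at least $1-x^{-1}\exp(\alpha TK^2K'^2/\tau)$.*

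Both proofs are in Appendix D. Little is known about the distribution of a trained neuron, so it is essential here that Theorem 1 assumes nothing about it.

## 6 Conclusion and Future Work

The collapse of the smallest eigenvalue at $d=n$ follows from sampling alone. Features and architectures can deepen the dip, but for i.i.d. vectors they cannot improve on its Gaussian order. For regular features they cannot improve on the Gaussian convergence rate either.

Some cases remain outside our results. We do not know whether Theorem 2 holds without uniform integrability, since (3) can fail for very sparse features. Our class of methods excludes mini-batches and preconditioners computed from the training sample, as in Adam. For trained networks we need bounded neurons and injected noise, so plain GD remains open.

## Appendix A. Eigenvalue Ratios: Proof of Theorem 1

Put $\vartheta=e^{3\epsilon/2}$, so that $\rho=1+1/\vartheta\in(1,2]$. For $u>0$ define

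$$B=u(\mathbf X\mathbf X^\top+uI)^{-1},\qquad G=u(\mathbf X^\top\mathbf X+uI)^{-1},$$

$$N=\operatorname{tr}B+\tfrac{n-d}2,\qquad V=\operatorname{tr}(B-B^2),\qquad U=\rho V-N .$$

With $a_i=n\hat\lambda_{(i)}$ we have

$$N=\frac\Delta2+\sum_{i\le r}\frac u{u+a_i},\qquad \frac{dN}{d\log u}=V\in[0,N],\qquad \operatorname{tr}B^2+\operatorname{tr}G^2=2(N-V). \tag{4}$$

Let $B_1$ be $B$ computed without $X_2$, and let $B_0$ be $B$ computed without $X_1$ and $X_2$. By interlacing, each deletion increases each of $\operatorname{tr}B$ and $\operatorname{tr}B^2$ by an amount in $[0,1]$. In particular, replacing $B$ by $B_0$ changes $N$ and $U$ by at most $4$.

**Lemma 1.** *Fix $u$. Let $E_-\subset E\subset E_+$, where $E\in\mathcal G$ and $E_\pm$ are permutation-invariant events of the inputs. Then*

$$\mathbb E\left[\mathbf 1_{E_-}(N+U-\rho)\right]\le\mathbb E\left[\mathbf 1_{E_+}\big(N-\vartheta(U-\rho)\big)\right].$$

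*Proof.* Rescale so that $u=1$. For $i,j\in\{1,2\}$ let $q_{ij}=X_i^\top B_0X_j$, and put $z(x)=x/(1+x^\top B_0x)$.

By the Schur complement formula, the leading $2\times2$ block of $G$ is the inverse of $I+(q_{ij})$. Together with the Sherman–Morrison formula, this gives

$$|G_{12}|=\frac{|q_{12}|}{(1+q_{11})(1+q_{22})-q_{12}^2}\ge|z(X_1)^\top B_0z(X_2)|,\qquad B_1X_1=B_0z(X_1).$$

Let $M=(n-1)\int zz^\top d\pi$. It is finite, because $B_0\succ0$ makes $z$ bounded. By Definition 1,

$$\mathbb E[(n-1)^2G_{12}^2\mid\mathcal G]\ge e^{-\epsilon}\|B_0^{1/2}MB_0^{1/2}\|_F^2,$$

$$\mathbb E[(n-1)\|B_1X_1\|^2\mid\mathcal G]\le e^{\epsilon}\operatorname{tr}(MB_0^2)\le e^{\epsilon}\|B_0^{1/2}MB_0^{1/2}\|_F\|B_0\|_F .$$

Hence

$$2\,\mathbb E[(n-1)\|B_1X_1\|^2\mid\mathcal G]\le\vartheta\,\mathbb E[(n-1)^2G_{12}^2+\operatorname{tr}B_0^2\mid\mathcal G].$$

Integrate over $E$. Since both integrands are non-negative, we may shrink $E$ to $E_-$ on the left and enlarge it to $E_+$ on the right.

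By exchangeability, $(n-1)\|B_1X_1\|^2$ can then be replaced by

$$\sum_{i\ne2}\|B_1X_i\|^2=\operatorname{tr}(B_1-B_1^2)\ge V-1 .$$

Likewise, $(n-1)^2G_{12}^2$ can be replaced by $\frac{n-1}n\sum_{i\ne j}G_{ij}^2\le\operatorname{tr}G^2$. Using $\operatorname{tr}B_0^2\le\operatorname{tr}B^2+2$ and (4), we obtain

$$\mathbb E[\mathbf 1_{E_-}(V-1)]\le\vartheta\,\mathbb E[\mathbf 1_{E_+}(N-V+1)].$$

Multiply by $\rho$ and use $\vartheta(\rho-1)=1$. ∎

**Lemma 2.** *There is an absolute $C_0$ such that, for each integer $k\ge64$, with probability at least $1-C_0e^{-k/1024}$,*

$$N(v)\le e^5\,(N(u)\vee k)\,(v/u)^{1/\rho}\qquad\text{for all }0<u\le v. \tag{5}$$

*Proof.* Fix $64\le D\le\ell$. At a given $u$, consider the events

$$S_s=\{|N-\ell|\le1+s,\ U\ge D-s\},\qquad s\ge0 .$$

The event $S_{s+4}$, computed with $B_0$ in place of $B$, belongs to $\mathcal G$ and lies between $S_s$ and $S_{s+8}$.

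Suppose $s+8\le D/8$. On $S_s$ we have $N+U-\rho\ge\ell+3D/4$. On $S_{s+8}$ we have $U\ge\rho$ and $N\le\ell+D/4$. Lemma 1 therefore gives

$$\mathbb P(S_s)\le\frac{\ell+D/4}{\ell+3D/4}\,\mathbb P(S_{s+8})\le e^{-D/(4\ell)}\,\mathbb P(S_{s+8}).$$

Iterating $\lfloor D/64\rfloor\ge D/128$ times yields

$$\mathbb P(S_0)\le e^{-D^2/(512\ell)}\,\mathbb P(S_{D/8}).$$

Now integrate over $t=\log u\in\mathbb R$. On $S_{D/8}$, the non-decreasing function $N$ has derivative $V=(N+U)/\rho\ge\ell/2$ and lies in a fixed interval of length $2+D/4\le\ell/2$. So for every sample, the set of $t$ at which $S_{D/8}$ occurs has Lebesgue measure at most $1$. Thus

$$\int\mathbb P(S_0)\,dt\le e^{-D^2/(512\ell)}. \tag{6}$$

Let $\mathcal T=\{t:N\ge k,\ U\ge k^{1/4}N^{3/4}\}$. Apply (6) for each integer $\ell\ge k$, with $D=k^{1/4}\ell^{3/4}$. Since $\sqrt{k\ell}\ge(k+\sqrt\ell)/2$,

$$\mathbb E|\mathcal T|\le\sum_{\ell\ge k}e^{-\sqrt{k\ell}/512}\le C_0e^{-k/1024}.$$

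By Markov's inequality, $|\mathcal T|\le1$ with the stated probability.

On this event, suppose first that $N(u)\ge k$. By (4),

$$\log\frac{N(v)}{N(u)}-\frac1\rho\log\frac vu=\int_{\log u}^{\log v}\frac U{\rho N}\,dt .$$

The integrand is at most $1$, so $\mathcal T$ contributes at most $1$. Outside $\mathcal T$, wherever $U>0$ we have $1/\rho\le V/N$, so the integrand is at most $(k/N)^{1/4}V/N$. This part contributes at most $\int_k^\infty k^{1/4}y^{-5/4}dy=4$, which proves (5).

If $N(u)<k<N(v)$, apply the same argument from the point where $N=k$. If $N(v)\le k$, there is nothing to prove. ∎

*Proof of Theorem 1.* Choose an integer $k\ge64$ with $C_0e^{-k/1024}\le e^{-x}$ and $k\le C_1(1+x)$, where $C_1$ is absolute. Assume (5), and let $i\le j$. We may suppose $a_i>0$.

Put $\eta=(4e^5)^{-(1+\vartheta)}$, so that $2e^5\eta^{1-1/\rho}=1/2$. For $m\ge i$,

$$\frac{\eta a_i}{\eta a_i+a_m}\le2\eta\,\frac{a_i}{a_i+a_m}.$$

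Hence $N(\eta a_i)\le\Delta+i+2\eta N(a_i)$. Applying (5) between $\eta a_i$ and $a_i$ gives

$$N(a_i)\le e^5\eta^{-1}(\Delta+i+k)+\tfrac12N(a_i).$$

Applying (5) between $a_i$ and $a_j$ now gives

$$\frac{\Delta+j}2\le N(a_j)\le2e^{10}\eta^{-1}(\Delta+i+k)\,(a_j/a_i)^{1/\rho}.$$

Since $\Delta+i+k\le(1+C_1)(\Delta+i+x)$, rearranging proves (2). ∎

## Appendix B. Extremality of Gaussian Features: Proof of Theorem 2

Let

$$\mu_n=\mathbb E\,\frac1r\sum_{i\le r}\delta_{\hat\lambda_{(i)}},\qquad F_\mu(u)=\int\frac\lambda{\lambda+u}\,\mu(d\lambda).$$

Let $\mathcal C_\Gamma$ be the set of probability measures on $[0,\infty)$ that satisfy (3). Such a measure has no atom at any $\lambda>0$, since an atom would make $F_\mu$ unbounded near $-\lambda$.

### B.1 A Constraint on Limiting Spectra

**Lemma 3.** *For a regular sequence with $\sup_n\|\Sigma\|<\infty$, we have $\limsup_n|F_{\mu_n}(u)|\le\sqrt\Gamma$ for each $u\notin(-\infty,0]$.*

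*Proof.* Write $u=\zeta^2$ with $\eta=\operatorname{Re}\zeta>0$. Let $Q=\zeta(\hat\Sigma+\zeta^2I)^{-1}$, let $Q_-$ be the same matrix with $X_1$ set to zero, and let $\bar Q=\mathbb EQ_-$. These matrices are complex symmetric, have norm at most $1/\eta$, and have positive semi-definite real part. With $x=X_1/\sqrt n$, put

$$g=\frac1{\zeta+x^\top Q_-x},\qquad \bar g=\frac1{\zeta+x^\top\bar Qx}.$$

Both have modulus at most $1/\eta$, and $\mathbb E\|x\|^2=O(1)$. The Sherman–Morrison formula gives $Q=Q_--gQ_-xx^\top Q_-$ and $x^\top Q=\zeta g\,x^\top Q_-$. Since $I=\zeta Q+\hat\Sigma Q/\zeta$,

$$I=\zeta\,\mathbb EQ+n\,\mathbb E[g\,xx^\top Q_-],\qquad \tfrac rnF_{\mu_n}(u)=\mathbb E[g\,x^\top Q_-x]=1-\zeta\,\mathbb Eg. \tag{7}$$

*Step 1: $g$ is close to $\bar g$.* Fix a real unit vector $v$. Deleting a further input $X_i$ changes $v^\top Q_-v$ by $O(1\wedge|Z|^2/n)$. Here $Z=y^\top X_i$, for a complex vector $y$ independent of $X_i$ with $\|y\|\le1/\eta$. By the Efron–Stein inequality and uniform integrability,

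$$\mathbb E|v^\top(Q_--\bar Q)v|^2=O\left(\mathbb E\big[|Z|^2(1\wedge|Z|^2/n)\big]\right)=o(1)$$

uniformly in $v$. As $x$ is independent of $Q_-$, it follows that $\mathbb E|g-\bar g|=o(1)$.

*Step 2: a self-consistent equation.* Let $M=\zeta I+n\mathbb E[\bar g\,xx^\top]$ and $P=\operatorname{Re}M\succeq\eta I$. By (7),

$$M\bar Q-I=\zeta\,\mathbb E[gQ_-xx^\top Q_-]+\mathbb E[(\bar g-g)X_1X_1^\top Q_-].$$

The first term has norm $O(1/n)$. By Cauchy–Schwarz, the norm of the second is at most a constant times

$$\sup_{\|v\|=1}\left(\mathbb E|\bar g-g|^2|v^*X_1|^2\right)^{1/2},$$

which is $o(1)$ by Step 1 and uniform integrability. Since $\|M^{-1}\|\le1/\eta$, we get $\|\bar Q-M^{-1}\|=o(1)$. Therefore

$$\tfrac rnF_{\mu_n}(u)=\mathbb E[\bar g\,x^\top M^{-1}x]+o(1).$$

*Step 3: positivity.* The identity $\operatorname{Re}(M^{-1})=M^{-1}P(M^{-1})^*$ and Cauchy–Schwarz give

$$|x^\top M^{-1}x|^2\le\left(x^\top\operatorname{Re}(M^{-1})x\right)\left(x^\top P^{-1}x\right).$$

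Also $|\bar g|^2\,x^\top(\operatorname{Re}\bar Q)x\le\operatorname{Re}\bar g$. Consequently

$$|\bar g\,x^\top M^{-1}x|\le\left(\operatorname{Re}\bar g\cdot x^\top P^{-1}x\right)^{1/2}+o(1)\|x\|^2 .$$

Finally,

$$\mathbb E[\operatorname{Re}\bar g\cdot x^\top P^{-1}x]=\tfrac1n\operatorname{tr}\left(P^{-1}(P-\eta I)\right)\le d/n .$$

Hence $|F_{\mu_n}(u)|\le\sqrt{nd}/r+o(1)$, and $\sqrt{nd}/r\to\sqrt\Gamma$. ∎

**Lemma 4.** *For a regular sequence, suppose that deterministic dilations of $\mu_n$ converge weakly, along a subsequence, to a probability measure $\mu$ on $[0,\infty)$. Then $\mu\in\mathcal C_\Gamma$.*

*Proof.* Rescale the inputs so that $\mu_n\to\mu$. Let $\delta(K)$ be the upper limit of $n^{-1}\#\{\text{eigenvalues of }\Sigma\text{ above }K\}$. We claim that $\delta(K)\to0$ as $K\to\infty$.

Otherwise, for some $\delta>0$ and along a subsequence, $\Sigma$ has $m=\lceil\delta n\rceil$ eigenvalues above some $K_n\to\infty$. Let $Z_i\in\mathbb R^m$ be the whitened projections of the inputs onto these directions, so that $\mathbf X^\top\mathbf X\succeq K_n\mathbf Z^\top\mathbf Z$. The variables $\|Z_1\|^2/m$ have mean one and are uniformly integrable. So there is a constant $a$ with

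$$\mathbb E\left[\|Z_1\|^2\mathbf 1\{\|Z_1\|^2\le am\}\right]\ge m/2 .$$

Let $H$ be the Gram matrix of the vectors $m^{-1/2}Z_i\mathbf 1\{\|Z_i\|^2\le am\}$. Then $\mathbb E\operatorname{tr}H\ge n/2$ and $\mathbb E\operatorname{tr}H^2\le n(a^2+1/\delta)$. By the Paley–Zygmund inequality, the expected fraction of eigenvalues of $H$ above $1/4$ is bounded below. By interlacing, so is $\mu_n([K_n\delta/4,\infty))$. This contradicts tightness and proves the claim.

Now project out the eigenvectors of $\Sigma$ with eigenvalue above $K$. Lemma 3 applies to the projected inputs. Their Gram matrix differs from the original by rank at most $(\delta(K)+o(1))n$. By interlacing, $|F_\mu(u)|\le\sqrt\Gamma+O_u(\delta(K))$. Let $K\to\infty$. ∎

### B.2 Lowering the Degree

**Lemma 5.** *If $\mu\in\mathcal C_\Gamma$ and $p\in\mathcal P_T$, then $\int p^2d\mu\ge1/R_T(\Gamma)$. For the Marchenko–Pastur law with ratio $1/\Gamma$, some $p$ attains this value.*

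*Proof.* The case $\mu=\delta_0$ is trivial. Otherwise $F=F_\mu$ has no zeros on $\mathbb C\setminus(-\infty,0]$, and we define

$$J=\frac{(1-F)(\Gamma-F)}F=F+\frac\Gamma F-1-\Gamma .$$

On $(0,\infty)$ we have $J\ge0$. For $\operatorname{Im}u>0$ we have $\operatorname{Im}F<0$, so (3) gives

$$\operatorname{Im}J=(1-\Gamma/|F|^2)\operatorname{Im}F\ge0 .$$

An analytic function on the slit plane with these two properties is a complete Bernstein function (Schilling et al., 2012, Theorem 6.2). This means that

$$J(u)=bu+\int_{[0,\infty)}k_u\,d\omega,\qquad k_u(\lambda)=\frac u{u+\lambda}, \tag{8}$$

for some $b\ge0$ and some positive measure $\omega$ with $\int k_1\,d\omega<\infty$.

Define the linear operator

$$\mathcal Df(\lambda)=\int s\,\frac{f(\lambda)-f(s)}{s-\lambda}\,\mu(ds).$$

Then $\mathcal Dk_u=F(u)k_u$. For distinct $u,v>0$, the identity $k_uk_v=(uk_v-vk_u)/(u-v)$ gives

$$\int k_uk_v\,d\mu=1-\frac{uF(v)-vF(u)}{u-v},\qquad \operatorname{Cov}_\mu(k_u,k_v)=\frac{uF(u)-vF(v)}{u-v}-F(u)F(v).$$

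Combining these with (8),

$$\frac{\Gamma\operatorname{Cov}_\mu(k_u,k_v)-\int\mathcal Dk_u\,\mathcal Dk_v\,d\mu}{F(u)F(v)}=\frac{uJ(v)-vJ(u)}{u-v}=\int k_uk_v\,d\omega .$$

The equality of the outer terms extends to $u=v$ by continuity, and the right side is a positive semi-definite kernel. Hence every real linear combination $f$ of the $k_u$ satisfies

$$\int(\mathcal Df)^2d\mu\le\Gamma\operatorname{Var}_\mu(f). \tag{9}$$

We next extend (9) to a polynomial $p$ of degree $m\ge1$ with $\int p^2d\mu<\infty$. For $0<\eta\le1$, partial fractions show that

$$p_\eta(\lambda)=p(\lambda)\Big/\prod_{j=1}^{m+1}(1+j\eta\lambda)$$

is a combination of the $k_u$. It satisfies $|p_\eta|\le|p|$ and $|p_\eta'(\lambda)|=O((1+\lambda)^{m-1})$, uniformly in $\eta$. As $\eta\to0$, dominated convergence gives $p_\eta\to p$ in $L^2(\mu)$ and $\mathcal Dp_\eta\to\mathcal Dp$ pointwise. Fatou's lemma gives (9) for $p$.

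Now induct on $T$, the case $T=0$ being trivial. Let $p\in\mathcal P_T\cap L^2(\mu)$ and $c=\int p\,d\mu$. The polynomial $\mathcal Dp$ has degree at most $T-1$, and $\mathcal Dp(0)=1-c$. By (9) and the induction hypothesis,

$$\int p^2d\mu=c^2+\operatorname{Var}_\mu(p)\ge c^2+\frac{(1-c)^2}{\Gamma R_{T-1}(\Gamma)}\ge\frac1{1+\Gamma R_{T-1}(\Gamma)}=\frac1{R_T(\Gamma)}.$$

For the Marchenko–Pastur law of mean one, the defining quadratic equation is $J(u)=\Gamma u$. Thus $\omega=0$ and, the support being compact, (9) is an equality for polynomials. Since $\mathcal D$ kills constants and lowers other degrees by exactly one, it maps $\mathcal P_T$ onto the polynomials of degree at most $T-1$. Both inequalities in the last display can therefore be made equalities. ∎

### B.3 Completing the Proof

The spectrum may occupy many scales, and the polynomial may depend on the sample. We handle these two issues in turn.

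*Step 1: choosing the scale.* We claim that

$$\lim_{h\to\infty}\liminf_{n\to\infty}\inf_{p\in\mathcal P_T}\int(p^2\wedge h)\,d\mu_n\ge\frac1{R_T(\Gamma)}. \tag{10}$$

Otherwise there are $\delta>0$, a subsequence, levels $h_n\to\infty$ and non-constant $p_n\in\mathcal P_T$ with

$$\int(p_n^2\wedge h_n)\,d\mu_n\le\frac1{R_T(\Gamma)}-\delta\le1 .$$

Replacing each root by its modulus does not increase $|p_n|$ on $[0,\infty)$. We may thus assume that $p_n(\lambda)=\prod_{j\le m}(1-\lambda/z_{n,j})$, with $m$ fixed and $0<z_{n,1}\le\dots\le z_{n,m}$.

Let $\mu_n^j$ be the image of $\mu_n$ under $\lambda\mapsto\lambda/z_{n,j}$. Pass to a subsequence along which each ratio $z_{n,1}/z_{n,j}$ converges and each $\mu_n^j$ converges weakly on $[0,\infty]$, say to $\mu^j$.

We show by downward induction that $\mu^j(\{\infty\})=0$. Suppose this holds for all $i>j$. By Lemma 4, those $\mu^i$ have no atom at $1$. Let $A>2$ and $0<\eta<1$. If $\lambda\ge Az_{n,j}$ and $|\lambda/z_{n,i}-1|>\eta$ for all $i>j$, then $|p_n(\lambda)|\ge(A-1)\eta^m$. Hence, for large $n$,

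$$\mu_n^j([A,\infty))\le\frac1{(A-1)^2\eta^{2m}}+\sum_{i>j}\mu_n^i([1-\eta,1+\eta]).$$

Letting $n\to\infty$, then $A\to\infty$, then $\eta\to0$ completes the induction.

In particular, $\mu^1\in\mathcal C_\Gamma$ by Lemma 4. The polynomials $p_n(z_{n,1}\lambda)$ converge locally uniformly to some $p\in\mathcal P_T$. It follows that $\int p^2d\mu^1\le1/R_T(\Gamma)-\delta$, which contradicts Lemma 5 and proves (10).

*Step 2: passing to the sample.* Let $\hat\mu_n=\frac1r\sum_i\xi_i\delta_{\hat\lambda_{(i)}}$. We claim that

$$\sup_t|\hat\mu_n([0,t])-\mu_n([0,t])|\to0\quad\text{in probability}. \tag{11}$$

The weights contribute at most $\frac1r\max_{k\le r}|\sum_{i\le k}(\xi_i-1)|$, which vanishes by the law of large numbers. Without weights, replacing one input changes the number of eigenvalues in $[0,t]$, or in $[0,t)$, by at most one. The normalized counts therefore have variance $O(1/n)$, uniformly in $t$. Applying this at finitely many quantiles of $\mu_n$ gives (11).

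For every $p\in\mathcal P_T$, the function $p^2\wedge h$ is bounded by $h$ and has total variation at most $2Th$. Integration by parts and (11) give

$$\sup_{p\in\mathcal P_T}\left|\int(p^2\wedge h)\,d(\hat\mu_n-\mu_n)\right|=o_{\mathbb P}(1).$$

Together with (10), this proves the lower bound.

For standard Gaussian inputs, $\mu_n$ converges to a dilation of the Marchenko–Pastur law with ratio $1/\Gamma$, and $\|\hat\Sigma\|$ is bounded with probability tending to one. The extremal polynomial of Lemma 5 and (11) give the matching upper bound. ∎

## Appendix C. Least Squares: Proofs of the Corollaries

*Proof of Corollary 1.* Condition on the sample. The vector $w_0-\hat w$ lies in the range of $\hat\Sigma$. By (1),

$$\|w_T-\hat w\|^2=\nu^2\sum_{i\le r}p(\hat\lambda_{(i)})^2(b_i+g_i)^2, \tag{12}$$

where the $b_i$ are fixed and the $g_i$ are i.i.d. standard normal.

For (a), use (2) with $j=r$. For every $s\le1$, at least $s(n\vee d)/\sqrt C-\Delta-x-1$ of the $\hat\lambda_{(i)}$ lie in $[0,s^2\hat\lambda_{(r)}]$. For GD, $p(\lambda)=(1-\alpha\lambda)^T\ge1/2$ on this interval when $s^2=1/(2T)$. If instead $|p|\le1$ on $[0,\hat\lambda_{(r)}]$, Markov's inequality for polynomials gives $|p'|\le2T^2/\hat\lambda_{(r)}$, so $p\ge1/2$ on the interval when $s=1/(2T)$. Take expectations in (12).

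For (b), note that $|b_i+g_i|$ stochastically dominates $|g_i|$. The quantile transform gives i.i.d. $\chi_1^2$ variables $\xi_i\le(b_i+g_i)^2$. Apply Theorem 2. ∎

*Proof of Corollary 2.* Let $v_1,\dots,v_r\in\mathbb R^n$ be the right singular vectors of $\mathbf X$. By (1),

$$2n\big(\hat L(w_T)-\min\hat L\big)=\sum_{i\le r}p(\hat\lambda_{(i)})^2\left(v_i^\top(Y-\mathbf X^\top w_0)\right)^2 .$$

Given $(\mathbf X,w_0)$, this has the form (12) with $\sigma$ in place of $\nu$, and the first bound follows in the same way.

Next, $2n\min\hat L$ stochastically dominates $\sigma^2\chi^2_{n-r}$. The second bound follows from the identity

$$(1-\gamma)_++\frac{1\wedge\gamma}{R_T(\Gamma)}=\frac1{R_T(\gamma)} .$$

A preconditioner $P$ amounts to replacing $X_i$ by $P^{1/2}X_i$, which preserves regularity and rank. ∎

*Proof of Corollary 3.* For the first bound, normalize so that $\operatorname{tr}\Sigma=r$. The $\mu_n$ then have mean one and are tight. Any subsequential limit $\mu$ lies in $\mathcal C_\Gamma$ and has mean $m_1\le1$.

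Suppose $\mu$ is supported in $[a,\infty)$ with $a>0$. Then $F$ is analytic and positive on $(-a,\infty)$, with $F(0)=1$. So $J$ is real analytic there, with $J(0)=0$. By Stieltjes inversion, $\omega([0,a))=0$, and (8) holds for all $u>-a$. Moreover $b=\lim_{u\to\infty}J(u)/u=\Gamma/m_1\ge\Gamma$. For $-a<u<0$ we conclude that

$$-(\sqrt\Gamma-1)^2\le F(u)+\frac\Gamma{F(u)}-1-\Gamma=J(u)\le\Gamma u .$$

Thus $a\le(1-\Gamma^{-1/2})^2$. For any larger $a$, every limit $\mu$ charges $[0,a)$, and (11) gives $\mathbb P(\hat\lambda_{(1)}<a)\to1$. Undoing the normalization proves the first bound.

For the second, fix $\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}<s<1$. If $\hat\lambda_{(1)}\ge s^2\hat\lambda_{(r)}$, a rescaled Chebyshev polynomial $p\in\mathcal P_T$ satisfies $p^2\le4\left(\frac{1-s}{1+s}\right)^{2T}$ at every $\hat\lambda_{(i)}$. For large fixed $T$ this is less than $1/((T+1)\Gamma^T)\le1/R_T(\Gamma)$. By Theorem 2 with $\xi_i=1$, the event has vanishing probability. ∎

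## Appendix D. Trained Networks: Proofs

*Proof of Theorem 3.* The neurons are exchangeable. Let $\mathcal G=\sigma(\psi,\theta_3,\dots,\theta_d)$. Expanding the square loss gives

$$\beta n\hat L=H_0+H_1(\theta_1)+H_1(\theta_2)+\beta\kappa^2\sum_{i\le n}\phi_i(\theta_1)\phi_i(\theta_2),$$

where the number $H_0$ and the function $H_1$ are $\mathcal G$-measurable. The last term has absolute value at most $\epsilon/2$.

Let $\pi\propto e^{-H_1}\pi_0$. The conditional law of $(\theta_1,\theta_2)$ then has density in $[e^{-\epsilon},e^\epsilon]$ with respect to $\pi\otimes\pi$. Push it forward by $\theta\mapsto(\varphi(\theta,h_\psi(x_i)))_{i\le n}$. This shows that the rows of $\mathbf X$ are $\epsilon$-coupled, so Theorem 1 applies to $\mathbf X^\top$. ∎

*Proof of Theorem 4.* The drift of neuron $j$ is

$$-\frac\alpha n\sum_i(f_i^t-y_i)\nabla\phi_i(\theta_j^t),\qquad f_i^t=\frac1d\sum_j\phi_i(\theta_j^t).$$

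Define a reference process recursively, replacing $f_i^t$ in the drift by its expectation $\bar f_i^t$ under that process. Its neurons are i.i.d. By Theorem 1, the event $E$ that (2) fails at step $T$ has reference probability at most $e^{-x}$.

Let $\mathrm{KL}_t$ be the relative entropy of the true path law up to time $t$ with respect to the reference law. The chain rule for Gaussian transitions gives

$$\mathrm{KL}_{t+1}\le\mathrm{KL}_t+\frac{\alpha dK'^2}{4\tau}\cdot\frac1n\sum_i\mathbb E(f_i^t-\bar f_i^t)^2 .$$

Under the reference law, Hoeffding's lemma shows that $f_i^t-\bar f_i^t$ is sub-Gaussian with variance proxy $K^2/d$. So $\exp\big(d(f_i^t-\bar f_i^t)^2/(4K^2)\big)$ has reference expectation at most $\sqrt2$. By the Donsker–Varadhan inequality,

$$\mathbb E(f_i^t-\bar f_i^t)^2\le\frac{4K^2}d(\mathrm{KL}_t+1).$$

Since $\mathrm{KL}_0=0$, it follows that $\mathrm{KL}_T+1\le\exp(\alpha TK^2K'^2/\tau)$. Applying the Donsker–Varadhan inequality to $x\mathbf 1_E$ gives $x\,\mathbb P(E)\le\mathrm{KL}_T+\log2$, which proves the claim. ∎
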